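# Ex Post Truthful Multi-Slot Bandit Mechanisms: A Critical Tolerance for Logarithmic Regret in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padmanabhan et al. showed that a planner who ignores welfare losses smaller than a tolerance $\Delta$ can sell one ad slot with $O(\log T)$ $\Delta$-regret, using a deterministic mechanism that is truthful for every click realization. Any positive tolerance suffices. We ask how much tolerance the same guarantee needs with $M$ slots in the cascade model. Let $\Gamma_m$ be the probability that slot $m$ is seen, and let $\theta_{max}$ bound the value of a click. The answer is the sharp threshold $\Delta^*=\theta_{max}\Gamma_2/(1+\Gamma_2)$. For $\Delta\le\Delta^*$, every such mechanism has linear $\Delta$-regret. For $\Delta>\Delta^*$, a new mechanism, Capped $\Delta$-UCB, has logarithmic $\Delta$-regret. If the planner can observe whether each of the first $r$ slots was seen, $\Gamma_{r+1}$ replaces $\Gamma_2$. We also determine the largest fraction of the optimal welfare that these mechanisms can guarantee. We find it within a constant factor for every cascade, and show that its worst-case value is $(1+o(1))\ln\ln M/\ln M$.

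## 1 Introduction

In a sponsored search auction (SSA), the planner must learn the click through rates (CTRs) of the ads while eliciting the advertisers' values per click. Multi-armed bandit (MAB) mechanisms do both. The strongest incentive guarantee studied for them is *ex post* truthfulness: an advertiser who knew in advance how every user would behave would still bid her value. With one slot, the known deterministic mechanisms with this property have worst-case regret of order $T^{2/3}$ over $T$ rounds [2, 3].

Padmanabhan, Bhat, Prabuchandran, Shevade and Narahari [1] proposed to count a loss only when it is at least a tolerance $\Delta$. Their single slot mechanism, $\Delta$-UCB, is ex post truthful and has $\Delta$-regret $O(\log T)$ for every $\Delta>0$. They extend it to the multi-slot cascade model by applying the tolerance to each slot and charging weighted VCG prices. These prices make truthful bidding optimal in expectation. They do not make it optimal for every realization.

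> **VCG prices are not ex post truthful: an example.** There are two slots, and half of the users see the second. Two agents have equal CTRs and values $1$ and $0.8$. The first agent wins the top slot and pays $0.4$ per click. By underbidding she would get the second slot for free. If a user reads both slots and likes her ad, she earns $0.6$ from the truthful bid and $1$ from the underbid.

A different allocation rule might do better, since the tolerance leaves the planner many acceptable allocations. This suggests our question: *how much tolerance does ex post truthfulness need when there are several slots?*

The obstacle is that a click does not reveal how much further the user read. To measure its effect, we let the planner monitor whether each of the first $r$ slots was seen. The first slot is always seen, so $r=1$ is the click-only feedback of [1]. Throughout, values are scaled so that $\theta_{max}=1$.

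### Contributions

(1) We identify the critical tolerance
$$\Delta^*=\frac{\Gamma_{r+1}}{1+\Gamma_{r+1}}.$$
The optimal worst-case $\Delta$-regret is $\Theta(T)$ for $\Delta\le\Delta^*$ and $O(\log T)$ for $\Delta>\Delta^*$ (Theorems 1–3). For example, if $\Gamma_m=0.7^{m-1}$ on a long page, clicks alone require $\Delta>7/17$, and $\Delta=0.05$ requires monitoring nine slots.

(2) As $\Delta$ decreases to $\Delta^*$, the optimal $\Delta$-regret grows as $\min\{T,1/(\Delta-\Delta^*)\}$, up to a factor $\log T$.

(3) We determine, for every cascade and within a constant factor, the fraction of the optimal welfare that an ex post truthful mechanism can guarantee (Theorem 4). Its worst-case value is $(1+o(1))\ln\ln(M/r)/\ln(M/r)$, and this is attained without knowing the cascade (Theorem 5).

## 2 Relevant Work

Babaioff, Sharma and Slivkins [2] and Devanur and Kakade [3] proved the basic single slot lower bounds. Their method compares Myerson's payment formula [11] on realizations that the mechanism cannot tell apart. Our Lemma 3 applies that method to the user's reading depth. Wilkens and Sivan [7] exhibit related informational obstacles in multi-slot auctions.

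The closest work is by Das Sarma, Gujar and Narahari [4]. They show that if clicks in different slots are unrelated, a bid can affect whether an ad is shown but not where, and they deduce linear regret. Their argument uses a user who would click an ad in a lower slot but not in a higher one. They leave open both the characterization and the regret when such users are excluded, as they are in the cascade model. Lemma 3 shows that the restriction persists.

Gatti, Lazaric, Rocco and Trovò [5] prove linear regret for dominant strategy mechanisms when the slot parameters are unknown. Their $\tilde O(T^{2/3})$ mechanism for known slot parameters uses per-click VCG prices, so the example above applies to it too. Our lower bounds hold even with known slot parameters. The linear regret results in [4, 5] show that some loss is unavoidable, and we determine its size.

Weaker incentive guarantees avoid the obstacle. Babaioff, Kleinberg and Slivkins [6] use random resampling and rebates, and Varian and Harris [8] compute VCG payments from realized clicks. Both obtain truthfulness in expectation. Without incentives, tolerance-based regret is studied in [9] and observable reading depth in [10]. In Section 5 we use the standard decomposition of a position auction into multi-unit auctions (see, e.g., [12]).

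| | Setting | Result |
|---|---|---|
| [1] | One slot, ex post | $O(\log T)$ $\Delta$-regret for all $\Delta>0$ |
| [1] | Cascade, in expectation | $O(\log T)$ $\Delta$-regret for all $\Delta>0$ |
| [4] | Unrelated slots, ex post | Linear regret |
| [5] | Unknown cascade, ex post | Linear regret |
| Here | Known cascade, ex post | $O(\log T)$ $\Delta$-regret if and only if $\Delta>\Delta^*$ |
| Here | Known or unknown cascade, ex post, $r=1$ | Worst-case welfare fraction $\sim\ln\ln M/\ln M$ |

*Table 1. Comparison with earlier results.*

## 3 The Model: Multi-Slot SSA

There are $K$ agents, $M$ slots and $T$ rounds, with $2\le M\le K$ and $T\ge2$. Agent $i$ has CTR $\mu_i\in[0,1]$ and private value $\theta_i\in[0,1]$ per click. She submits one bid $b_i\in[0,1]$. The cascade is given by $1=\Gamma_1>\dots>\Gamma_M>\Gamma_{M+1}=0$.

The user in round $t$ has a *depth* $D_t\in[M]$, with $\Pr(D_t\ge m)=\Gamma_m$, and bits $\rho_i(t)\sim\mathrm{Bernoulli}(\mu_i)$. All these variables are independent. Ad $i$ in slot $m$ is clicked exactly when $\rho_i(t)=1$ and $m\le D_t$. A *realization* $\omega$ lists all depths and bits. After each round the planner observes the clicks and $\min\{D_t,r\}$, where $1\le r<M$ is fixed.

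A mechanism assigns distinct agents to slots in each round and charges nonnegative payments. Its decisions are deterministic, measurable functions of the bids and its observations. It may know $T$, $\Delta$ and $\Gamma$. It may also leave a slot blank, which yields no welfare and does not change $\Gamma$. Section 6.2 treats the case where blanks are forbidden. An agent who is not shown is said to be in slot $\infty$.

Let $W_i=\mu_i\theta_i$, and let $W_{(m)}$ be the $m$-th largest of these numbers. The *loss* in slot $m$ is $\Gamma_m(W_{(m)}-W_i)$ if agent $i$ holds it, and $\Gamma_mW_{(m)}$ if it is blank. Following [1], we evaluate a mechanism under truthful bids by
$$\Delta\text{-regret}=\mathbb E\sum_{t=1}^T\sum_{m=1}^M \mathrm{loss}_{t,m}\,\mathbf 1[\mathrm{loss}_{t,m}\ge\Delta].$$

## 4 The Mechanism: Capped $\Delta$-UCB

Fix $\Delta>\Delta^*$, and put
$$\kappa=\Delta-\Delta^*,\qquad h=1-\Delta^*=\frac1{1+\Gamma_{r+1}}.$$
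An agent with welfare at least $h$ is acceptable in every slot, because $1-h=\Delta^*$. An agent with welfare below $h$ is not needed in an unmonitored slot, because $\Gamma_{r+1}h=\Delta^*$. The mechanism therefore caps the scores of $\Delta$-UCB at $h$ and gives unmonitored slots only to agents who reach the cap.

These agents are ordered by their CTR indices. A close decision then arises only for a CTR near $1$, where the variance is small. This is why the exploration length grows as $1/\kappa$ and not as $1/\kappa^2$.

**Algorithm 1 (Capped $\Delta$-UCB).**

1. Show each agent in slot 1, free of charge, for $n=\lceil(9/\Delta^2+32/\kappa)\ln T\rceil$ rounds. Stop if the horizon is reached.
2. Let $\hat\mu_i$ be agent $i$'s click frequency, and set
$$\epsilon_i=\min\Big\{\frac\Delta3,\ \frac{1-\hat\mu_i}3+\frac\kappa4\Big\},\qquad \hat\mu_i^+=\hat\mu_i+\epsilon_i.$$
Call $i$ *capped* if $\hat\mu_i^+b_i\ge h$.
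3. Rank the agents by decreasing $\min\{\hat\mu_i^+b_i,h\}$. Break ties by larger $\hat\mu_i^+$, and then by agent number.
4. In each remaining round, give slot $m$ to the agent of rank $m$ if $m\le r$ or she is capped. Otherwise leave it blank.
5. Let $s(y)$ be the slot that agent $i$ would get by bidding $y$. For a click in round $t$, charge her
$$\inf\{y\in[0,1]: s(y)\le D_t\}.\tag{1}$$

### 4.1 Properties of Capped $\Delta$-UCB

An agent's utility in a round is the value of her click, if any, minus her payment.

**Definition 1.** A mechanism is *dominant strategy incentive compatible* (DSIC) if truthful bidding maximizes each agent's utility in every round, for all bids of the others and every realization.

**Definition 2.** A mechanism is *individually rational* (IR) if truthful bidding always gives nonnegative utility.

We call a mechanism *ex post truthful* if it is DSIC and IR. Our lower bounds use only the weaker versions of these properties in which utility is summed over the rounds.

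**Lemma 1.** *Consider a mechanism that starts with free, bid-independent exploration and then allocates using only the bids and the exploration data. Suppose that in each later round every agent's slot $s(y)$ is nonincreasing in her bid $y$ and satisfies*
$$s(y)\in\{1,\dots,r\}\cup\{s(1),\infty\}.\tag{2}$$
*Then the price (1) can be computed from the observations, and it makes the mechanism ex post truthful.*

*Proof.* If agent $i$ is clicked, then $s(1)\le s(b_i)\le D_t$. The planner can then decide whether $s(y)\le D_t$ for each $y$. It is true if $s(y)=s(1)$, it is false if $s(y)=\infty$, and it is determined by $\min\{D_t,r\}$ if $s(y)\le r$. So (1) is computable.

Now fix the realization and the other bids. If $\rho_i(t)=0$ or $s(1)>D_t$, every bid gives utility zero. Otherwise let $\tau$ be the price (1), which does not depend on $b_i$. Bids above $\tau$ give utility $\theta_i-\tau$, bids below $\tau$ give zero, and the bid $\tau$ gives one of these. The truthful bid gives $\max\{\theta_i-\tau,0\}$. ∎

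**Theorem 1.** *Capped $\Delta$-UCB is DSIC and IR.*

*Proof.* Raising a bid cannot worsen the agent's rank or make her uncapped, so $s$ is nonincreasing. If she is uncapped at $y$, then $s(y)\le r$ or $s(y)=\infty$. If she is capped at $y$, her rank is the same as at bid $1$, so $s(y)=s(1)$. Lemma 1 applies. ∎

We turn to the regret.

**Lemma 2.** *With probability at least $1-4K/T^2$, we have $|\hat\mu_i-\mu_i|\le\epsilon_i$ for all $i$.*

*Proof.* Let $e=|\hat\mu_i-\mu_i|$. Hoeffding's inequality gives $e\le\Delta/3$, except with probability $2/T^2$.

Put $L=2\ln T$, so that $L/n\le\kappa/16$. Each sample has variance at most $1-\mu_i$. By Bernstein's inequality, except with probability $2/T^2$,
$$e\le\sqrt{\frac{2(1-\mu_i)L}{n}}+\frac{2L}{3n}\le\frac{1-\mu_i}4+\frac{8L}{3n}\le\frac{1-\hat\mu_i+e}4+\frac\kappa6.$$
Rearranging gives $e\le(1-\hat\mu_i)/3+2\kappa/9$. A union bound finishes the proof. ∎

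**Theorem 2.** *For $\Delta>\Delta^*$, the $\Delta$-regret of Capped $\Delta$-UCB on every instance is at most*
$$KM(n+2)=O\Big(KM\Big(1+\frac1{\Delta^2}+\frac1{\Delta-\Delta^*}\Big)\log T\Big).$$

*Proof.* Exploration costs at most $KMn$. Failure of the event in Lemma 2 contributes at most $MT\cdot4K/T^2\le2KM$. On that event $\mu_i\le\hat\mu_i^+\le\mu_i+2\epsilon_i$ for all $i$, and we show that every later loss is below $\Delta$.

Let $i$ have rank $m$. Among the $m$ agents of largest welfare, some agent $j$ has rank at least $m$. Thus $W_{(m)}\le W_j$, and $j$ does not precede $i$.

**Case 1: $i$ is uncapped.** Then $W_{(m)}\le\hat\mu_j^+\theta_j\le\hat\mu_i^+\theta_i<h$. If $m\le r$, agent $i$ is shown and the loss is at most $2\epsilon_i<\Delta$. If $m>r$, the slot is blank and the loss is less than $\Gamma_{r+1}h=\Delta^*$.

**Case 2: $i$ is capped.** Then $i$ is shown and $W_i\ge h-2\epsilon_i$. If $j$ is uncapped, $W_j<h\le\hat\mu_i^+$. If $j$ is capped, the tie rule gives $W_j\le\hat\mu_j^+\le\hat\mu_i^+$. In either case,
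$$W_{(m)}-W_i\le\hat\mu_i+3\epsilon_i-h\le1+\tfrac34\kappa-h=\Delta^*+\tfrac34\kappa<\Delta.\qquad∎$$

### 4.2 A Lower Bound for $\Delta$-regret

Condition (2) is also necessary, up to a null set of bids. This holds for arbitrary adaptive mechanisms.

**Lemma 3.** *Fix an ex post truthful mechanism, an agent $i$, the other bids, a realization $\omega$ and a round $t$. Let $s(y)$ be the slot of $i$ in round $t$ when she bids $y$. Then (2) holds for almost every $y\in[0,1]$. If $r=1$, then $s(y)\in\{s(1),\infty\}$ for almost every $y$.*

*Proof.* For any realization $\omega'$, let $C(y,\omega')$ be her total number of clicks at bid $y$. Let $U(y,\omega')$ be her total utility when her value and bid both equal $y$.

DSIC gives $U(z,\omega')\ge U(y,\omega')+(z-y)C(y,\omega')$ for all $y,z$. Hence $U$ is convex in $y$ with subgradient $C$. IR and nonnegative payments give $U(0,\omega')=0$. Therefore
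$$U(1,\omega')=\int_0^1C(y,\omega')\,dy.\tag{3}$$
The left side is determined by what the planner observes when $i$ bids $1$.

For $d\in[M]$, define a realization $\omega^d$ that agrees with $\omega$ before round $t$. In round $t$ its depth is $d$ and only agent $i$ has bit $1$. After round $t$ all depths are $1$ and all bits are $0$. The allocation in round $t$ depends only on earlier rounds, so
$$C(y,\omega^d)-C(y,\omega^{d-1})=\mathbf 1[s(y)=d].$$

Suppose $d>r$ and $d\ne s(1)$. At bid $1$, the realizations $\omega^d$ and $\omega^{d-1}$ produce identical observations. Indeed, both report $\min\{D_t,r\}=r$, agent $i$ is clicked in both or in neither, and nobody else is clicked in round $t$. By (3), the set $\{y:s(y)=d\}$ has measure zero.

For the last claim, suppose $s(1)\ne1$. Repeat the comparison with $d=1$, letting $\omega^0$ be $\omega^1$ with $\rho_i(t)$ changed to $0$. ∎

**Theorem 3.** *Let $u=r+1$ and $0<\Delta<\Gamma_u$. Every ex post truthful mechanism has, on some instance,*
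$$\Delta\text{-regret}\ \ge\ \frac{\Delta}{2u+1}\,\min\Big\{T,\ \frac{\Delta^*}{8u(\Delta-\Delta^*)_+}\Big\}.$$
*In particular, for $\Delta\le\Delta^*$ the bound is $\Delta T/(2u+1)$.*

*Proof.* Choose $0<\zeta\le1/(8uT)$ such that $x=\Delta/\Gamma_u+\zeta\le1$. Set $\theta_j=0$ for $j>u$.

There are finitely many realizations and rounds. By Lemma 3 and Fubini's theorem, we can choose $\theta_1,\dots,\theta_u\in(\Delta/\Gamma_u,x)$ with the following property. For every realization and round, an agent $i\le u$ who holds slot $u$ at bids $\theta$ also holds it at bids $(1,\theta_{-i})$.

Let $\delta=(x+\Delta-1)_+/x$, so that $(1-\delta)x\le1-\Delta$. If $\delta>0$, then $x$ exceeds both $1-\Delta$ and $\Delta$, so $x>1/2$. Since $x+\Delta-1=\Delta/\Delta^*-1+\zeta$, we obtain
$$\delta\le2(\Delta-\Delta^*)_+/\Delta^*+2\zeta.\tag{4}$$

Consider $u+1$ instances.

- Instance $0$ has values $\theta$, and all CTRs equal $1$.
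- Instance $i\in[u]$ has values $(1,\theta_{-i})$. The agents in $[u]\setminus\{i\}$ have CTR $1-\delta$, and all others have CTR $1$.

Fix any sequence of depths and set all bits to $1$. In each round, one of two cases occurs at bids $\theta$.

**Case 1: no agent of $[u]$ holds slot $u$.** Instance $0$ then loses $\Gamma_u\min_{i\le u}\theta_i>\Delta$ in that slot.

**Case 2: agent $i\in[u]$ holds slot $u$.** She holds it in instance $i$ as well. That instance therefore loses at least $1-(1-\delta)x\ge\Delta$ in slot 1.

Let $t_0$ be the minimum in the statement, rounded up. In instance $i$, the probability that some bit in the first $t_0-1$ rounds is zero is at most $u\delta(t_0-1)$. By (4), this is at most $1/2$. The bits are independent of the depths, and these rounds determine the first $t_0$ allocations. Writing $R_i$ for the $\Delta$-regret of instance $i$, we conclude that
$$R_0+2\sum_{i=1}^uR_i\ge\Delta t_0.\qquad∎$$

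**Remark.** For $\Delta<\Delta^*$, we can instead fix $\zeta$ so that $\delta=0$, and choose one $\theta$ that works for all $T$. The hard instances then have known CTRs and do not depend on $T$. They do not rely on the vanishing gaps that $\Delta$-regret was designed to disregard.

## 5 Extension to Welfare Guarantees

A planner with tolerance below $\Delta^*$ must accept a linear loss. We now ask what fraction of the welfare can be kept.

A sequence of ex post truthful mechanisms, one for each $T$, *secures* $\alpha$ if, on every instance, the lower limit of its expected welfare per round is at least $\alpha\sum_m\Gamma_mW_{(m)}$. Let $\alpha^*(\Gamma)$ be the supremum of such $\alpha$. All bounds below hold for every $K\ge M$.

Put $G(k)=\sum_{m\le\min\{k,M\}}\Gamma_m$. For a probability vector $w$ on $[M]$, define
$$F_w(k)=G(\min\{k,r\})+\sum_{m>r}\Gamma_m\min\{1,kw_m\},\qquad \Phi(\Gamma)=\max_w\min_{k\in[M]}\frac{F_w(k)}{G(k)}.$$

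**Algorithm 2.** Show each agent in slot 1 for $\lceil\sqrt T\rceil$ free rounds. Rank the agents by $\hat\mu_ib_i$, breaking ties by agent number. Each later round has one of the following types, fixed in advance.

- A *top round* gives slots $1,\dots,r$ to the $r$ best-ranked agents, in order.
- A *split round* is specified by a map $\sigma:[K]\to[M]$. It gives slot $m$ to the best-ranked agent in $\sigma^{-1}(m)$, if there is one.

Clicks are priced by (1).

Algorithm 2 is ex post truthful by Lemma 1. There are finitely many types, so a deterministic schedule can realize any limiting frequencies. By *$w$-split rounds* we mean split rounds whose maps have limiting distribution $w^{\otimes K}$. Among such rounds, slot $m$ goes to one of the $k$ best-ranked agents with frequency
$$1-(1-w_m)^k\ \ge\ \frac{kw_m}{1+kw_m}\ \ge\ \tfrac12\min\{1,kw_m\}.\tag{5}$$

The *weight* of a set of slots is the sum of their $\Gamma_m$.

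**Lemma 4.** *Suppose that, for every ranking and every $k\in[M]$, the slots held by the $k$ best-ranked agents have long-run average weight at least $\alpha G(k)$. Then the mechanism secures $\alpha$.*

*Proof.* The hypothesis extends to $k>M$ by monotonicity. Let $V_1\ge\dots\ge V_K$ be the sorted scores, and put $V_{K+1}=0$. Multiply the $k$-th inequality by $V_k-V_{k+1}$ and sum. The average welfare, computed with scores in place of the $W_i$, is then at least $\alpha\sum_m\Gamma_mV_m$. Exploration takes $o(T)$ rounds and $\mathbb E\max_i|\hat\mu_i-\mu_i|\to0$, which gives the claim. ∎

A general mechanism may use the other bids to decide which slot to offer an agent. The next lemma limits what it can gain from this.

**Lemma 5.** *For all $a_1,\dots,a_M\ge0$,*
$$\alpha^*(\Gamma)\sum_ka_k\Big(1-\frac1{2\sqrt k}\Big)G(k)\ \le\ \max_w\sum_ka_kF_w(k).\tag{6}$$

*Proof.* Scale so that $\sum_ka_k=1/2$, and let all CTRs be $1$. For each agent, independently draw $J_i$ uniformly from $[K]$ and $Z_i$ uniformly from $[0,\zeta]$, where $0<\zeta<1/2$. Set
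$$\theta_i=Z_i+\sum_ka_k\mathbf 1[J_i\le k].$$
The set $S_k=\{i:J_i\le k\}$ has size $N_k$, with mean $k$ and variance at most $k$.

Fix an ex post truthful mechanism and pick a round uniformly at random. Let $\sigma_i$ be the slot that agent $i$ would get in that round by bidding $1$. Then $\sigma_i$ is independent of $(J_i,Z_i)$. Define
$$w_m=\frac1K\sum_i\Pr(\sigma_i=m).$$
These numbers sum to at most $1$. Increase them if necessary to obtain a probability vector.

Since $\theta_i$ has a density, Lemma 3 shows that, almost surely, $i$ holds a slot $m>r$ only if $\sigma_i=m$. The probability that a member of $S_k$ holds that slot is therefore at most $\min\{1,kw_m\}$.

The monitored slots held by $S_k$ have expected weight at most $\mathbb E\,G(\min\{N_k,r\})$. By concavity, this is at most $G(\min\{k,r\})$. So the expected welfare per round is at most $\sum_ka_kF_w(k)+M\zeta$.

On the other hand, sorting the agents by $J_i$ gives welfare at least $\sum_ka_kG(N_k)$. Concavity gives $G(N_k)\ge G(k)\min\{N_k,k\}/k$, and
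$$\mathbb E(k-N_k)_+=\tfrac12\mathbb E|N_k-k|\le\tfrac12\sqrt k.$$
Thus the expected optimum is at least the sum on the left of (6). Apply Fatou's lemma as $T\to\infty$, and then let $\zeta\to0$. ∎

**Theorem 4.** *For every cascade, $\ \Phi(\Gamma)/3\le\alpha^*(\Gamma)\le2\Phi(\Gamma)$.*

*Proof.* Let $w$ attain $\Phi$. Use top rounds one third of the time and $w$-split rounds otherwise. By (5), the $k$ best-ranked agents receive average weight at least $F_w(k)/3$. Lemma 4 gives the lower bound.

The function $\sum_ka_kF_w(k)$ is continuous, concave in $w$ and linear in $a$. By the minimax theorem, some $a\ge0$ with $\sum_ka_kG(k)=1$ satisfies $\max_w\sum_ka_kF_w(k)=\Phi$. Lemma 5 gives $\alpha^*/2\le\Phi$. ∎

For the worst cascade, the two lemmas also agree on the leading constant.

**Theorem 5.** *As $R=M/r\to\infty$,*
$$\inf_\Gamma\alpha^*(\Gamma)=(1+o(1))\frac{\ln\ln R}{\ln R}.$$
*The lower bound is attained by mechanisms that do not know $\Gamma$.*

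*Proof.* **Lower bound.** Let $H=1+\ln R$ and $\eta=1/(1+\ln H)$. Define
$$w_m=\frac1{H\max\{m,r\}},\qquad w'_m=\frac{\eta\,\mathbf 1[m\le rH]}{\max\{m,r\}}.$$
Each vector sums to at most $1$, and we assign any remaining mass arbitrarily. Use top rounds with frequency $\eta$, $w'$-split rounds with frequency $\eta$, and $w$-split rounds with frequency $1-2\eta$. Neither this schedule nor the price (1) involves $\Gamma$.

For $k\in[M]$, let $f(k)$ be the average number of the first $k$ slots held by the $k$ best-ranked agents.

- If $k\le r$, the top rounds give $f(k)\ge\eta k$.
- If $r<k\le rH$, then $kw'_m\ge\eta$ for all $m\le k$. By (5), $f(k)\ge\eta^2k/2$.
- If $k>rH$, put $y=k/H>r$. By (5),
$$\frac{f(k)}{1-2\eta}\ge\sum_{m=r+1}^k\frac y{m+y}\ge y\ln\frac{k}{r+1+y}\ge\frac kH\ln\frac H3.$$

Hence $f(k)\ge\alpha k$ for all $k$, where $\alpha=(1-o(1))\ln H/H$.

For $j,k\in[M]$, the $k$ best-ranked agents hold on average at least $f(\min\{j,k\})\ge\alpha\min\{j,k\}$ of the first $j$ slots. Multiplying by $\Gamma_j-\Gamma_{j+1}$ and summing over $j$ gives weight at least $\alpha G(k)$. Lemma 4 applies.

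**Upper bound.** Put
$$B=\lceil\ln R\rceil,\qquad L=\lfloor\ln R/\ln B\rfloor,\qquad c=\sqrt{\ln B},\qquad k_\ell=rB^\ell.$$
For $1\le\ell\le L$, let *level* $\ell$ consist of the slots $k_{\ell-1}<m\le k_\ell$. Set $\Gamma_m=c^{1-\ell}$ on level $\ell$, $\Gamma_m=1$ for $m\le r$, and $\Gamma_m=0$ for $m>k_L$. This cascade is only weakly decreasing. That is harmless, because the sum and the maximum in (6) are continuous in $\Gamma$, so we may perturb it afterwards.

Take $a_{k_\ell}=c^{\ell-1}/k_\ell$ for $1\le\ell\le L$, and set all other $a_k$ to zero. Since $a_{k_\ell}G(k_\ell)\ge1$, the sum on the left of (6) is at least $(1-o(1))L$.

For the right side, split each term $a_{k_\ell}F_w(k_\ell)$ into two parts. The slots $m\le k_{\ell-1}$, which include the monitored ones, contribute at most
$$a_{k_\ell}G(k_{\ell-1})\le\sum_{d\ge1}(c/B)^d\le2c/B.$$
A slot $m$ on a level $j\ge\ell$ contributes at most $c^{\ell-j}w_m$. Summing over $\ell$ and $m$ gives
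$$\max_w\sum_ka_kF_w(k)\le\frac{2cL}B+\frac c{c-1}=1+o(1).$$
Thus $\inf_\Gamma\alpha^*(\Gamma)\le(1+o(1))/L$, and $L\sim\ln R/\ln\ln R$. ∎

## 6 Special Cascades and Other Variants

### 6.1 Three Cascades with Click-Only Feedback

In this subsection $r=1$.

**Two slots.** For $M=2$ and $\Gamma_2=\gamma$, the exact value is
$$\alpha^*=\frac{1+\gamma}{1+2\gamma-\gamma^2}\ \ge\ \frac{2+\sqrt2}4.$$

For the upper bound, let all CTRs be $1$. Give two agents values in $(\zeta,\zeta+\zeta^2)$, chosen outside the null sets of Lemma 3 for all $T$, and give the others value zero. Pass to a subsequence of horizons on which the frequency of each of the two agents in slot 2 converges. Let $x$ be the sum of these limits. This instance gives $\alpha^*\le(1+\gamma x)/(1+\gamma)+O(\zeta)$.

One of the two agents holds slot 2 with frequency at least $x/2$. Raising her value to $1$ gives $\alpha^*\le1-(1-\gamma)x/2+O(\zeta)$. As $\zeta\to0$, the two bounds cross at $x=2\gamma/(1+2\gamma-\gamma^2)$, where they equal the stated value.

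To attain it, show the two best-ranked agents in this fraction $x$ of the rounds, ordering them alternately by increasing and decreasing agent number. Use top rounds otherwise. A shown agent's slot does not depend on her bid, so Lemma 1 applies. The argument of Lemma 4, with $k=1$ and $k=2$, gives exactly the two expressions above.

**Geometric decay.** Take $w_m=\Gamma_m/G(M)$. For any cascade, $F_w(k)\ge\min\{1,k/G(M)\}\sum_m\Gamma_m^2$ and $G(k)\le\min\{k,G(M)\}$. Hence $\Phi\ge\sum_m\Gamma_m^2/\sum_m\Gamma_m$. For $\Gamma_m=\lambda^{m-1}$ this is at least $1/2$, so $\alpha^*\ge1/6$ for all $\lambda$ and $M$.

**Power laws.** For $\Gamma_m=m^{-\beta}$ with fixed $0<\beta<1$,
$$\alpha^*=\Theta\big((\log M)^{\beta-1}\big).$$
Here $G(k)=\Theta(k^{1-\beta})$. With $H=1+\ln M$ and $w_m\ge1/(Hm)$, we have $F_w(k)\ge G(\max\{1,\lfloor k/H\rfloor\})$. This gives $\Phi=\Omega(H^{\beta-1})$.

Conversely, take any $w$ and sum over the powers of two $k\le M$. Summing geometric series and applying Hölder's inequality gives
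$$\sum_k\frac{F_w(k)}{G(k)}=O\Big(1+\sum_mm^{-\beta}w_m^{1-\beta}\Big)=O(H^\beta).$$
There are $\Theta(H)$ terms, so $\Phi=O(H^{\beta-1})$. Theorem 4 completes the argument.

### 6.2 When Every Slot Must Be Filled

The multi-slot model of [1] fills all $M$ slots. Under that requirement, no tolerance $\Delta<1$ is enough.

**Proposition 1.** *If $\Delta<1$, an ex post truthful mechanism that fills every slot has $\Delta$-regret at least $\Delta T/K$ on some instance.*

*Proof.* Let all CTRs be $1$, and choose $\theta\in(0,1-\Delta)^K$ outside the null sets of Lemma 3. Some agent $i$ holds slot $r+1$ in at least $T/K$ rounds in expectation. She holds it in the same rounds at values $(1,\theta_{-i})$. In each of those rounds, slot 1 loses more than $\Delta$. ∎

## 7 Conclusion

With one slot, any positive tolerance reconciles ex post truthfulness with logarithmic regret. With several slots, the tolerance must exceed $\Gamma_{r+1}/(1+\Gamma_{r+1})$, a quantity set by the most prominent slot that the planner cannot monitor. Capping the scores of $\Delta$-UCB is enough at every larger tolerance. In terms of welfare, ex post truthfulness with click-only feedback costs a constant factor for geometric cascades and a factor $(1+o(1))\ln M/\ln\ln M$ in the worst case.

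Two gaps remain. Our regret bounds just above the threshold differ by a factor $\log T$, for fixed $K$ and $\Gamma$. For a general cascade, Theorem 4 determines $\alpha^*$ only within a factor of six.

## References

[1] D. Padmanabhan, S. Bhat, Prabuchandran K. J., S. Shevade, Y. Narahari. Dominant strategy truthful, deterministic multi-armed bandit mechanisms with logarithmic regret for sponsored search auctions. arXiv:1703.00632.

[2] M. Babaioff, Y. Sharma, A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing* 43:194–230, 2014.

[3] N. Devanur, S. Kakade. The price of truthfulness for pay-per-click auctions. *ACM EC*, 2009.

[4] A. Das Sarma, S. Gujar, Y. Narahari. Multi-armed bandit mechanisms for multi-slot sponsored search auctions. arXiv:1001.1414.

[5] N. Gatti, A. Lazaric, M. Rocco, F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. *Artificial Intelligence* 227:93–139, 2015.

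[6] M. Babaioff, R. Kleinberg, A. Slivkins. Truthful mechanisms with implicit payment computation. arXiv:1004.3630.

[7] C. Wilkens, B. Sivan. Single-call mechanisms. *ACM EC*, 2012.

[8] H. Varian, C. Harris. The VCG auction in theory and practice. *American Economic Review* 104(5):442–445, 2014.

[9] N. Merlis, S. Mannor. Lenient regret for multi-armed bandits. arXiv:2008.03959.

[10] T. Yasuda, A. Nakamura, D. H. Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220.

[11] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6:58–73, 1981.

[12] J. Hartline, D. Hoy, S. Taggart. Robust analysis of auction equilibria. arXiv:2310.03702.
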